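# Sample Complexity of Multiple Stopping and One-Resource Control under General Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple stopping, single-resource revenue management and capacitated inventory control all manage one integer quantity against an exogenous random process. We study them when that process is arbitrary and is available only through a simulator. For multiple stopping with many exercise rights, previous guarantees are exponential in the horizon $T$ or in a power of the inverse accuracy $1/\epsilon$.

We give a recentered, variance-reduced algorithm that estimates the marginal value of the resource to within $\epsilon$ using
$$\exp\big(O(\log(1/\epsilon)\,\log(T/\epsilon)\,\log\log(T/\epsilon))\big)$$
samples, whatever the state space and the capacity. For $1/T\le\epsilon\le(\log T)^{-3}$, we prove a lower bound that matches this up to powers of $\log\log T$ in the exponent. The capacity-free complexity of marginal values is therefore quasi-polynomial, and not polynomial. The upper bound also yields quasi-polynomial approximation schemes for multiple stopping with any number of rights and for capacitated inventory control with correlated demand.

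## 1 Introduction

Many sequential decision problems concern a single resource. An airline sells seats, the holder of a swing option spends exercise rights, and a warehouse replenishes stock. The decisions do not affect prices or demands, but these may depend on their own past in complicated ways.

Such processes are often described by a simulator, for instance a learned sequence model. Dynamic programming is then infeasible, because the state is the whole history. Nested simulation avoids enumerating histories, but it branches at every period. Table 1 lists the known guarantees.

| Problem | Error | Samples | Origin |
|---|---|---|---|
| MDP with two actions | $\epsilon$ | $(T/\epsilon)^{O(T)}$ | Kearns et al. (2002) |
| Stopping, one right | $\epsilon$ | $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$ | Chen and Goldberg (2018) |
| Stopping, any number of rights | $\epsilon T$ | $(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ paths per decision | Cetin et al. (2025) |

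*Table 1: Earlier guarantees that do not depend on the state space.*

### 1.1 Our Motivation

Every bound in Table 1 is exponential in one of its parameters. Cetin et al. (2025) note that earlier extensions of the single-right method are polynomial in $T$ only for a bounded number of rights. Their own method allows any number, but its recursion has depth $\mathrm{poly}(1/\epsilon)$. For capacitated inventory control with general correlated demand, the best approximation factor we know of is 2 (Levi et al., 2008).

Reinforcement learning suggests a faster route. Wang, Si, Blanchet and Zhou (2023) learn the fixed point of a nonlinear Bellman operator from biased estimates. They show that the bias is of second order. They also recenter in epochs, so that the noise shrinks with the current error. Their convergence relies on discounting and on a stored table of values, and neither is available here. We therefore ask:

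*Can recentering remove the exponential cost of one-resource control, and what is the best possible cost?*

### 1.2 Our Contributions

The exponential cost can be removed. For marginal values, also called bid prices, we determine the best cost up to doubly logarithmic factors in the exponent. Table 2 summarizes the results, with $L\asymp\log(T/\epsilon)$.

| Task | Samples | Origin |
|---|---|---|
| Marginal value, error $\epsilon$ | $\exp(O(\log(1/\epsilon)\,L\log L))$ | Theorem 1 |
| Same task, lower bound | $\exp(\Omega(\log(1/\epsilon)\log T/(\log\log T)^2))$ | Theorem 3 |
| Any number of rights, loss $\epsilon$ | $\exp(O(L^2\log L))$ per decision | Theorem 2 |
| Any number of rights, loss $\epsilon T$ | $\exp(\tilde O(\log^2(1/\epsilon)))$ paths per decision | Corollary 1 |
| Capacitated inventory, factor $1+\epsilon$ | quasi-polynomial | Theorem 4 |

*Table 2: Results of this paper.*

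The lower bound concerns marginal values and uses requests for large batches. It does not exclude a fully polynomial scheme for near-optimal policies, and we leave that question open. Our constants are large, and we make no claim of practical efficiency.

### 1.3 Literature Review

**Stopping and allocation.** Besides Table 1, see AmaniHamedani et al. (2026) for recent work on Bayesian optimal stopping. General methods for multistage stochastic programming use a number of scenarios exponential in $T$ (Shapiro and Nemirovski, 2005; Lan and Zhou, 2017). The recursion for marginal values goes back to Derman et al. (1972).

**Inventory control.** Halman et al. (2009) give a fully polynomial scheme for independent demands. Levi et al. (2007, 2008) give 2-approximations for correlated demands.

**Variance reduction.** Our epoch structure and our treatment of bias follow Wang et al. (2023), who build on Wainwright (2019). Jin et al. (2024) use truncated updates within variance reduction.

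**Other tools.** The link between marginal values and two-barrier stopping games is classical (Karatzas and Wang, 2001). So are penalized barriers solved by Newton's method (Forsyth and Vetzal, 2002) and Poisson thinning (Lewis and Shedler, 1979).

## 2 One-Resource Stochastic Control

### 2.1 The Model

Let $S_0,\dots,S_T$ be a Markov process on a standard Borel space. The state includes the time index and may include the whole history. One *sample* is an independent successor of the initial state or of a state returned earlier.

At a time $t<T$, the controller sees $s=S_t$ and holds a level $x\in\mathbb Z$. It chooses $a$ from a finite nonempty integer interval $A(s)$, moves to level $y=x-a$, and earns $u(s,a)+g(s,y)$. These functions are concave in their integer argument and can be evaluated at observed states. We assume that all expectations are finite.

The optimal value is zero at time $T$, and otherwise
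$$V(s,x)=\max_{a\in A(s)}\{u(s,a)+H(s,x-a)\},\qquad H(s,y)=g(s,y)+E[V(S',y)\mid s].$$
Concavity on $\mathbb Z$ is preserved by sums, expectations and sup-convolutions, so $V$ and $H$ are concave in the level.

Write $\Delta f(x)=f(x)-f(x-1)$. The *marginal value* is $m(s,x)=\Delta V(s,x)$.

**Assumption 1 (Normalization).** The quantities $|\Delta u|$, $|\Delta g|$ and $|m|$ are at most 1.

In *batch selling*, each state shows a request with a price $p\in[0,1]$ and a quantity $d$. Here $A=\{0,\dots,d\}$ and $u(a)=pa$. We take $g(y)=\min(y,0)$ at time $T-1$ and $g=0$ earlier. Overselling never pays, so the initial level acts as a hard capacity, and $m\in[0,1]$. *Multiple stopping* is the case $d=1$, with the initial level equal to the number of rights.

### 2.2 The Marginal Value Formulation

Call $z=(s,x)$ a *node*. To *probe $z$ at a price $c$*, choose the smallest maximizer $a_c$ of $u(s,a)-ca$, put $y=x-a_c$, and return
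$$r=\Delta g(s,y),\qquad z'=(S',y).$$
A probe costs one sample.

**Lemma 1.** If $c<m(z)$, then $E[r+m(z')]\ge m(z)$. If $c>m(z)$, then $E[r+m(z')]\le m(z)$.

This is the only consequence of concavity that the estimator uses.

## 3 Recentering and Variance Reduction

Fix $\epsilon\in(0,1/2]$ and put $L=\lceil2\log(100T/\epsilon)\rceil\ge10$.

### 3.1 The Recentered Epochs

Suppose a randomized estimator always returns $m(z)$ to within $\eta\in[\epsilon,1]$, and returns 0 at time $T$.

The *residual chain* has states $\xi=(z,c)$, where $c$ is an output of the estimator at $z$. A transition probes $z$ at price $c$ and runs the estimator afresh at $z'$ to obtain $c'$. It moves to $\xi'=(z',c')$ and pays
$$\rho=r+c'-c,\qquad|\rho|\le5.$$
States at time $T$ are absorbing and pay zero. The unknown error is $e(\xi)=m(z)-c\in[-\eta,\eta]$.

Set
$$\tau=\frac{\eta}{4L},\qquad K=16L,\qquad\mu_k=e^{2L-k/4},\qquad h_k(v)=\mu_k\tau\sinh(v/\tau).$$
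For $0\le k\le K$, let $w_k$ vanish at time $T$ and satisfy
$$w_k(\xi)+h_k(w_k(\xi))=E[\rho+w_k(\xi')\mid\xi].\tag{3.1}$$
The map $v\mapsto v+h_k(v)$ is an increasing bijection, so backward induction defines $w_k$ uniquely.

**Proposition 1.** At every state, $|e-w_K|\le3\eta/4+\tau$.

Adding an estimate of $w_K$ to $c$ therefore reduces the error by a constant factor.

> **Algorithm 1: $\mathrm{Marginal}_j(z)$**
>
> 1. If $j=0$ or $z$ is at time $T$, return 0.
> 2. Compute $c=\mathrm{Marginal}_{j-1}(z)$.
> 3. Return $c+\mathrm{Est}_K((z,c))$, using the residual chain of $\mathrm{Marginal}_{j-1}$ with $\eta=(4/5)^{j-1}$.

### 3.2 The Variance-Reduced Inner Solver

Put $\lambda_k(v)=h_k'(v)=\mu_k\cosh(v/\tau)$. Let $G=C_0L^3$ for a large absolute integer $C_0$, and let $n=4(520L)^2G$. Each routine $\mathrm{Tick}_k$ below returns a state, a reward and a label. All calls use fresh randomness.

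> **Algorithm 2: $\mathrm{Tick}_k$ and $\mathrm{Est}_k$**
>
> **$\mathrm{Tick}_0(\xi)$.** Follow the residual chain, stopping before each transition with probability $\mu_0/(1+\mu_0)$. Return the final state, the accumulated reward and the label 0.
>
> **$\mathrm{Est}_k(\xi)$.** Run $\mathrm{Tick}_k(\xi)$ $n$ times. From each output $(\xi',R,v)$, form $R+v-\tau\tanh(v/\tau)$. Split these numbers into $G$ equal groups and return a median of the group means.
>
> **$\mathrm{Tick}_{k+1}(\xi)$.** Set $R=0$ and repeat:
>
> 1. Add to $R$ the average reward of 36 runs of $\mathrm{Tick}_k(\xi)$.
> 2. Run $\mathrm{Tick}_k(\xi)$ once more. Replace $\xi$ by the returned state, and call the returned label $v$.
> 3. Let $v'$ be the projection of $\mathrm{Est}_k(\xi)$ onto $[v-\tau/4,v+\tau/4]$.
> 4. With probability $\lambda_{k+1}(v')/\lambda_k(v)$, return $(\xi,R,v')$.

Since $\log\cosh$ is 1-Lipschitz, the probability in step 4 always lies in $[e^{-1/2},1]$.

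For the analysis, define the *ideal run*. In it, every output of $\mathrm{Est}_k(\xi)$ is corrected by projection onto $[w_k(\xi)-\tau/4,w_k(\xi)+\tau/4]$. Each residual chain is built from the ideal estimator of the previous epoch.

**Proposition 2.** In the ideal run, conditionally on its input and on the past:

1. A call of $\mathrm{Est}_k$ needs correction with probability at most $e^{-G/8}$.
2. A call of $\mathrm{Tick}_{k+1}$ makes at most $3n$ calls of $\mathrm{Tick}_k$ in expectation.

**Theorem 1.** Under Assumption 1, for $\delta\le1/2$, one can estimate $m(z)$ to within $\epsilon$ with probability at least $1-\delta$ using
$$\exp\big(O(\log(1/\epsilon)\,L\log L)\big)\log(1/\delta)$$
probes and arithmetic operations.

*Proof.* In the ideal run, Proposition 1 shows that an epoch turns error $\eta$ into error at most
$$3\eta/4+\tau+\tau/4\le4\eta/5.$$
Thus $\mathrm{Marginal}_J$ has error at most $\epsilon$ for $J=\lceil\log(1/\epsilon)/\log(5/4)\rceil\le3L$.

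A call of $\mathrm{Tick}_0$ makes $1/\mu_0\le1$ transitions in expectation. By Proposition 2, one call of $\mathrm{Marginal}_j$ makes at most $(4n)^{K+2}$ subroutine calls and probes in expectation, not counting the work inside $\mathrm{Marginal}_{j-1}$. This bound is uniform in the input. The expected total is therefore at most
$$N=2(4n)^{(K+2)J}=\exp(O(JL\log L)).$$

For large $C_0$, the probability of any correction is at most $Ne^{-G/8}\le1/20$. The real and ideal runs coincide until the first correction. Abort the real run after $20N$ calls. By Markov's inequality, it succeeds with probability at least $9/10$. Finally, take the median of $O(\log(1/\delta))$ runs. ∎

### 3.3 Near-Optimal Policies

**Theorem 2.** Suppose Assumption 1 holds and $|A(s)|\le\omega+1$, where $\omega\ge1$. There is a policy whose expected reward is within $\epsilon\omega$ of optimal and which uses
$$\exp(O(L^2\log L))\log^2(2\omega)$$
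samples per decision. In multiple stopping $\omega=1$, whatever the number of rights.

**Corollary 1.** In multiple stopping, expected loss $\epsilon T$ is achievable with $\exp(\tilde O(\log^2(1/\epsilon)))$ simulated paths per decision, independently of $T$.

### 3.4 Overview of the Analysis

By Lemma 1, the error obeys a one-sided Bellman inequality as long as it keeps its sign. Equation (3.1) is the corresponding linear Bellman equation with two soft barriers. Comparing the two gives Proposition 1.

The inner solver moves the barriers outward in $O(L)$ stages and takes one Newton step per stage. A Newton step amounts to stopping the chain at rate $\lambda_k$, and its bias is of second order. Consecutive rates differ by a constant factor, so each stopping clock is a thinning of the previous one. Step 1 of Algorithm 2 keeps the noise at $O(\eta)$. Each stage therefore multiplies the cost by only $\mathrm{poly}(L)$.

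## 4 Hard Instances

**Theorem 3.** There is $c>0$ such that the following holds for all large $T$ and all $1/T\le\epsilon\le(\log T)^{-3}$. Any algorithm that estimates marginal values in batch selling to within $\epsilon$, with probability at least $2/3$, needs
$$\exp\left(\frac{c\,\log T\,\log(1/\epsilon)}{(\log\log T)^2}\right)$$
samples in the worst case. This holds with finite state spaces and quantities of $O(\log^2T)$ bits.

At $\epsilon=1/T$, Theorems 1 and 3 give complexity $\exp((\log T)^{2+o(1)})$. In particular, no algorithm is polynomial in $T$, $1/\epsilon$ and the bit length of the capacity.

The construction hides a bit in the position of a jump of $m(s,\cdot)$. That position depends on a few brief dips of a hidden price, which are expensive to find. Each level of the construction makes the bit $T^{\Omega(1/\log\log T)}$ times harder to learn, while lowering the jump by only a factor $O(\log T)$.

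## 5 Extension: Capacitated Inventory Control

In each of $T$ periods, a controller orders an integer quantity up to an observed capacity of at most $\omega$. Delivery is immediate. An integer demand with finite mean is then realized, and unmet demand is backlogged. Holding and backlog rates lie in $[1,\kappa]$. Ordering costs are nonnegative and convex, with increments in $[0,\kappa]$. All of these data may depend on the exogenous state.

**Theorem 4.** For $\epsilon,\delta\in(0,1/2]$, there is a policy with expected cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ that uses
$$\exp\big(\tilde O(\log^2(\kappa T/\epsilon))\big)\log^2(2\omega/\delta)$$
samples per decision.

# Appendices

## A Proofs for the Analysis of the Algorithms

### A.1 Proof of Lemma 1

Suppress $s$, and note that $E[r+m(z')]=\Delta H(x-a_c)$.

Suppose $m(x)>c$, and let $a$ be optimal at level $x$. If $a>a_c$, then using $a-1$ at level $x-1$ gives $m(x)\le\Delta u(a)\le c$, a contradiction. Hence $a\le a_c$. Using $a$ at level $x-1$ now gives
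$$m(x)\le\Delta H(x-a)\le\Delta H(x-a_c).$$

Suppose $m(x)<c$, and let $a$ be optimal at level $x-1$. If $a<a_c$, then using $a+1$ at level $x$ gives $m(x)\ge\Delta u(a+1)\ge c$, a contradiction. Hence $a\ge a_c$. Using $a$ at level $x$ gives
$$m(x)\ge\Delta H(x-a)\ge\Delta H(x-a_c).\qquad∎$$

### A.2 Proof of Proposition 1

We have $e^{L/2}\ge L$ and $e^{L/2}\ge100T/\epsilon$. Therefore
$$e^L\ge T,\qquad e^L\ge20/\tau.\tag{A.1}$$

**Lemma 2.** We have $|w_k|\le3\eta/4$, $|w_0|\le\tau/4$ and $|w_{k+1}-w_k|\le\tau/4$.

*Proof.* Suppose $h_k(\theta)\ge5$. If $|w_k|\le\theta$ at the next time, the right side of (3.1) is at most $\theta+h_k(\theta)$ in absolute value. Backward induction thus gives $|w_k|\le\theta$. By (A.1),
$$h_k(3\eta/4)\ge\tau e^{-2L}\sinh(3L)\ge\tau e^L/4\ge5,\qquad h_0(\tau/4)\ge\tau e^{2L}/4\ge5.$$
This proves the first two claims.

Expanding the hyperbolic sine gives
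$$h_{k+1}(v-\tau/4)\le h_k(v)\le h_{k+1}(v+\tau/4).$$
If $w_{k+1}\le w_k+\tau/4$ at the next time, then at the current state
$$w_{k+1}+h_{k+1}(w_{k+1})\le w_k+h_k(w_k)+\tau/4\le(w_k+\tau/4)+h_{k+1}(w_k+\tau/4).$$
So the same inequality holds at the current state. The lower bound is symmetric. ∎

Lemma 1 states that $e\le E[\rho+e(\xi')]$ where $e>0$, with the reverse inequality where $e<0$. We show by induction that
$$e-w_K\le3\eta/4+i\tau/T$$
when $i$ transitions remain. For $i=0$, both functions vanish.

If $e\le0$, the claim follows from Lemma 2. If $w_K\ge\eta/4$, it follows from $e\le\eta$. Otherwise (3.1) gives
$$e-w_K\le E[(e-w_K)(\xi')]+h_K(\eta/4),$$
and $h_K(\eta/4)=\tau e^{-2L}\sinh L\le\tau/T$. This completes the induction. The bound on $w_K-e$ is symmetric. ∎

### A.3 Proof of Proposition 2

**Labels.** Every output $(\xi',R,v)$ of $\mathrm{Tick}_k$ satisfies
$$|v-w_k(\xi')|\le\tau/2.\tag{A.2}$$
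For $k=0$, this follows from Lemma 2. Given (A.2), the intervals of radius $\tau/4$ around $v$ and $w_k(\xi')$ intersect. The corrected estimate lies in the second interval, and hence so does its projection $v'$ onto the first. Lemma 2 then gives (A.2) at level $k+1$.

**The law of a tick.** Run the residual chain in continuous time, with transitions at rate 1. We claim that there is a *probability* kernel $\nu_k$ with the following property. Let ticks with label in $dv$ arrive at rate $\lambda_k(v)\nu_k(\xi_t,dv)$, and let $\sigma$ be the time of the first tick. Then $\mathrm{Tick}_k$ returns a state and label with the law of those of this tick. Moreover, $E[R]$ equals the expected reward collected before $\sigma$.

For $k=0$, take $\nu_0$ to be the point mass at zero. For the induction step, successive executions of step 2 reproduce successive level-$k$ ticks, by memorylessness. Let $P(dv'\mid\xi,v)$ be the law of the new label. Accepted ticks have intensity
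$$\int\lambda_k(v)\,\nu_k(\xi,dv)\,P(dv'\mid\xi,v)\,\frac{\lambda_{k+1}(v')}{\lambda_k(v)}=\lambda_{k+1}(v')\,\nu_{k+1}(\xi,dv'),$$
where $\nu_{k+1}=\nu_kP$ is again a probability kernel.

The amount added in step 1 has the same conditional mean as the reward of the next segment. Whether an iteration takes place is determined by the past. Summing over iterations proves the claim about $E[R]$.

**Bias.** Let $(\xi',R,v)$ be the output of $\mathrm{Tick}_k(\xi)$. Dynkin's formula and (3.1) give
$$w_k(\xi)=E\Big[R+w_k(\xi')-\int_0^\sigma h_k(w_k(\xi_t))\,dt\Big].$$
Since $\nu_k$ is a probability kernel, the compensation formula gives $E\int_0^\sigma f(\xi_t)\,dt=E[f(\xi')/\lambda_k(v)]$ for bounded $f$. Hence
$$w_k(\xi)=E\big[R+w_k(\xi')-h_k(w_k(\xi'))/\lambda_k(v)\big].\tag{A.3}$$

Put $d=(w_k(\xi')-v)/\tau$, so that $|d|\le1/2$. The addition formula for $\sinh$ yields
$$E[R+v-\tau\tanh(v/\tau)]-w_k(\xi)=\tau E\big[\tanh(v/\tau)(\cosh d-1)+\sinh d-d\big].$$
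The absolute value is at most $\tau(e^{1/2}-3/2)<0.15\tau$.

**Noise.** Equations (A.2) and (A.3) give $|E[R]|\le3\eta/2+e^{1/2}\tau\le2\eta$.

Let $s_k$ be the supremum over starting states of the $L^2$ norm of the reward of $\mathrm{Tick}_k$. At level 0, the $i$-th transition occurs with probability at most $e^{-2Li}$. Thus $s_0\le5\sum_{i\ge1}e^{-Li}\le\eta$.

At level $k+1$, iteration $i$ occurs with probability at most $0.4^{i-1}$. By Minkowski's inequality,
$$s_{k+1}\le\sum_{i\ge1}0.4^{(i-1)/2}\,(2\eta+s_k/6)\le6\eta+s_k/2.$$
Therefore $s_k\le12\eta$ for all $k$.

Since $|v|\le\eta$, each term used by $\mathrm{Est}_k$ has $L^2$ norm at most $13\eta=52L\tau$. By Chebyshev's inequality, a group mean is within $\tau/10$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-G/8}$. Adding the bias proves part 1.

The expected number of iterations is at most $e^{1/2}$, and each makes $n+37$ calls. This proves part 2. ∎

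## B Proofs for Policies

### B.1 Proof of Theorem 2

At a node $(s,x)$, let $\Phi(a)=u(s,a)+H(s,x-a)$. This function is concave, and $|\Delta\Phi|\le3$.

The only unknown term in $\Delta\Phi(a)$ has the form $E[m(S',y)\mid s]$. It is the marginal value of the problem in which the current step has $A=\{0\}$ and $g=0$. Theorem 1 estimates it to any accuracy $\epsilon'$.

Bisect on the signs of these estimates. After $\lceil\log_2(\omega+1)\rceil$ queries, we obtain an action $\hat a$ whose estimated left increment is nonnegative and whose estimated right increment is negative, where these increments exist. If all the estimates are accurate, concavity gives
$$\Phi(a^*)-\Phi(\hat a)\le\epsilon'|a^*-\hat a|\tag{B.1}$$
for a maximizer $a^*$. In every case, the loss is at most $3\omega$.

By telescoping the Bellman equation, the policy's total loss is the expected sum of these one-step losses. Take $\epsilon'=\epsilon/(2T)$ and failure probability $\epsilon/(6T)$ per decision. The total loss is then at most $\epsilon\omega$. In batch selling, dropping any oversold units can only improve the reward. ∎

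### B.2 Proof of Corollary 1

If $T\le\epsilon^{-2}$, apply Theorem 2. Otherwise round prices down to multiples of $\epsilon$, losing at most $\epsilon T$. Put $B=\lceil\epsilon^2T\rceil$.

Form a batch-selling problem that offers $B$ units at every $B$-th arrival of each rounded price. Its state consists of the original state and the arrival counts. It has $O(\epsilon^{-2})$ steps, and each step costs at most one simulated path.

An original policy induces a batch policy that sells what the original sold in the group just completed. A batch policy induces an original policy that makes its sales among the next $B$ arrivals at the same price. Each conversion loses at most $B$ per price, and hence at most $4\epsilon T$ in total.

Theorem 2 solves the batch problem with loss $\epsilon B$. To keep its cost independent of $B$, stop each bisection once the remaining interval has length at most $\epsilon'B$. This takes $O(\log(1/\epsilon'))$ queries and adds at most $3\epsilon'B$ to the right side of (B.1), so the loss remains $O(\epsilon B)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

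### B.3 Proof of Theorem 4

Split each period into an ordering step and a demand step. The action set of a demand step is a singleton. Repeating the same orders from an adjacent level changes the cost by at most $\kappa T$. Assumption 1 therefore holds after negating the costs and dividing by $\kappa T$.

Use the policy of Section B.1 with $\epsilon'=\epsilon/(4\kappa T^2)$. In the original units, an accurate decision loses at most $\frac{\epsilon}{4T}|\hat y-y^*|$, where $\hat y$ and $y^*$ are the chosen and optimal levels after ordering.

Let $D$ be the next demand. Conditionally on the past and on the decision,
$$|\hat y-y^*|\le E|\hat y-D|+E|y^*-D|.$$
Holding and backlog rates are at least 1, and all costs are nonnegative. The first term is thus at most the policy's cost-to-go. The second is at most the optimal cost-to-go, which is no larger.

Let $C$ be the policy's expected total cost. Accurate decisions lose at most $\epsilon C/2$ in total. An inaccurate decision loses at most $3\kappa T\omega$. With failure probability $\delta/(6\kappa T^2\omega)$ per decision,
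$$C-\mathrm{OPT}\le\epsilon C/2+\delta/2.$$
Rearranging proves the theorem. ∎

## C Proof of Theorem 3

### C.1 Hidden Models

A *hidden model* is a finite Markov chain whose states carry requests. Sampling a node returns a fresh handle to an independent child, together with the child's request. The child's state is not shown. Marginal values are defined using the full state. We remove the hiding in Section C.5.

The *profile* of a node is the nonincreasing function $x\mapsto m(s,x)$. Suppose the node has request $(p,d)$, and let $q=\Delta H(s,\cdot)$. Before the last step, $q$ is the average of the children's profiles. Sup-convolution merges the two lists of increments, so
$$m(x)=\operatorname{median}\{q(x),\,p,\,q(x-d)\}.\tag{C.1}$$

Consider a family of models with a parameter $\theta$. A *responder* answers adaptive queries with exactly the correct joint law, but reads $\theta$ only from a random moment on. We call this moment *exposure*. The family has *leakage* $p$ if some responder satisfies
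$$P(\text{exposure})\le p\,E[\text{number of queries}]$$
for every strategy. Queries are counted up to and including exposure.

We will use the following composition rule. Suppose conditionally independent copies of a family with leakage $p$ hang below another model, which determines their parameters. Replace each copy by its responder. The upper model then has to supply a parameter only when that copy is exposed. Furthermore,
$$E[\text{exposed copies}]\le p\,E[\text{total queries to the copies}].\tag{C.2}$$
To see this, fix all randomness outside one responder. Until its exposure, the rest of the system acts on it as a strategy. Apply the definition and sum over the copies.

### C.2 The Gadget

For an integer $r\ge1$, put
$$R=16(r+1),\qquad Q_i=2(64r)^i,\qquad n=2^rQ_r.$$

The gadget is a sequence of *slots*. Each slot has two transitions, a fixed integer *size* and an intensity $\lambda$. A hidden martingale $N$ starts at 0 and evolves as follows.

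- In the first transition, $N$ moves from 0 to $-1$ with probability $\lambda$. We call this a *dip*. It moves to $R$ with probability $\lambda/R$, and otherwise stays at 0.
- In the second transition, $N$ moves from $-1$ to $-R$ with probability $1/R$, and otherwise returns to 0. Other values are unchanged.
- The values $\pm R$ are absorbing.

The gadget has a parameter $b\in\{0,1\}$ and a hidden counter, starting at $Y_0=1-b$.

Rounds $i=0,\dots,r-1$ each contain $n$ slots of intensity $1/n$. In round $i$, every size in $\{0,\dots,4Q_i-1\}$ occurs equally often. If $P_i$ is the total size of the slots with a dip, then
$$Y_{i+1}=(Y_i+P_i)\bmod Q_{i+1}.$$

A final round has one slot of each size $0,\dots,Q_r-1$. The slot of size $Q_r-1-Y_r$ has intensity $R/(R+1)$, and the others have intensity zero. Nodes at the end of this round are *leaves*.

Let $\Sigma$ be the total size of the slots whose middle node has $N<0$.

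**Lemma 3.** $P(\Sigma=Q_r-2+b)\ge3/4$.

*Proof.* Absorption has probability at most $2(r+1)/R=1/8$. Since $E[Y_i+P_i]\le5Q_i$, Markov's inequality bounds the probability that the counter ever wraps around by $5/64<1/8$. Outside these two events, the final dip occurs and
$$\Sigma=\sum_iP_i+Q_r-1-Y_r=Q_r-1-Y_0.\qquad∎$$

### C.3 Leakage of the Gadget

Requests inside the gadget will be deterministic, so creating its nodes reveals nothing. We allow this for free. An *inspection* reveals $N$ at a chosen leaf.

**Lemma 4.** The gadget has leakage at most $13(11/12)^r$ per inspection.

*Proof.* First consider a single round $i<r$, started at $N=0$. Write $Q=Q_i$. The parameter is $Y\in\{0,\dots,Q-1\}$. Allow two kinds of queries at an end node of the round:

- An *opening* reveals $N$.
- A *read* reveals the new counter at an opened node with $N=0$. We count only distinct reads.

We construct a responder satisfying
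$$P(\text{exposure})\le\tfrac{11}{12}\,E[\text{reads}]+2^{-r}E[\text{openings}].\tag{C.3}$$
Put $M=n/(16Q)$, which is an integer. The responder declares exposure at the $M$-th opening and at the second read. After any exposure, it uses the exact conditional law given $Y$ and the information generated so far.

*Openings before the first read.* The responder generates the path to the opened node, starting from its last previously generated ancestor. For each new slot entered at $N=0$, it samples only whether and how absorption occurs. If there is no absorption, it leaves undecided whether the middle node was a dip.

Given this information, the undecided indicators are independent Bernoulli variables with mean
$$\lambda'=\frac{(1-1/R)/n}{1-2/(nR)}\in\Big[\frac1{2n},\frac1n\Big].$$
An indicator is sampled when a later opening branches at its middle node. Each opening thus decides at most one earlier indicator, and $Y$ is never needed.

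*The first read.* Each size occurs $4M$ times on the path being read, and fewer than $M$ of the path's indicators have been decided. Choose a set $U$ of undecided slots on the path containing exactly $2M$ of each size, so that $|U|=n/2$. Sample the path's other indicators.

Let $\mathcal E$ be the event that $U$ contains exactly one dip and that its size $d$ satisfies $Q\le Y+d<4Q$. For every $Y$, this event has probability
$$\pi=\frac n2\,\lambda'(1-\lambda')^{n/2-1}\cdot\frac34\ge\frac3{32}>\frac1{11}.$$
Given $\mathcal E$, the sum $Y+d$ is uniform on $\{Q,\dots,4Q-1\}$, again for every $Y$.

The responder flips a coin for $\mathcal E$. If $\mathcal E$ fails, it declares exposure. Otherwise it draws $Y+d$ and answers the read without knowing $Y$.

*Later openings.* Given $Y$ and the generated information, the dip in $U$ is uniform among the undecided slots of its size. At least $M$ of these remain. An opening that branches at an undecided middle node of $U$ therefore finds a dip with probability at most $1/M$.

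At such a node, the responder declares exposure with probability $1/M$, and otherwise answers that there was no dip. In the exposed case, it uses $Y$ to complete the correct conditional law.

*Counting.* Let $a_1$ and $a_2$ be the probabilities of a first and a second read, so that $a_2\le\pi a_1$. Reads cause exposure with probability
$$(1-\pi)a_1+a_2\le\frac{a_1+a_2}{1+\pi}\le\tfrac{11}{12}\,E[\text{reads}].$$
The coins and the limit of $M$ openings each contribute at most $E[\text{openings}]/M$. Since $2/M\le2^{-r}$, this proves (C.3).

Now let $p_i$ be the leakage per inspection of rounds $i,\dots,r$, with parameter $Y_i$. Trivially $p_r\le1$.

To answer an inspection, open the leaf's ancestor at the end of round $i$. If that ancestor is absorbed, the answer is known. Otherwise pass the inspection to the responder below it, and make a read only if that responder is exposed. By (C.2) and (C.3),
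$$p_i\le\tfrac{11}{12}\,p_{i+1}+2^{-r}.$$
Hence $p_0\le(11/12)^r+12\cdot2^{-r}\le13(11/12)^r$. ∎

### C.4 Stacking Gadgets

A pair of models, indexed by $b\in\{0,1\}$, has a *$(\gamma,w)$-jump* if there are $\alpha$ and $x_0\ge0$ such that the root profiles satisfy
$$m_b(x)\ge\alpha+\gamma\quad(x\le x_0+bw),\qquad m_b(x)\le\alpha\quad(x>x_0+bw).$$

**Lemma 5.** For all integers $k\ge0$ and $w\ge1$, there is a pair with an $((8R)^{-k},w)$-jump and depth $O(1+krn)$. Its leakage per sample is at most $(13(11/12)^r)^k$.

*Proof.* For $k=0$, let the root have an empty request and one child with request $(b,w)$.

For the induction step, let $D\ge Q_r$ be the total size of all slots in the gadget. Take a level-$k$ pair with a $(\gamma,W)$-jump, where $W=2Dw$.

*Flattening.* Prepend a request $(\alpha,W)$, and then a request $(\alpha+\gamma,W)$. By (C.1), the new profile equals $\alpha+b\gamma$ on the interval $(x_1,x_1+W]$, where $x_1=x_0+W$.

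*Leaves.* Put
$$\beta=\frac{\gamma}{4R},\qquad x_2=x_1+Dw,\qquad\alpha'=(1-\beta)\Big(\alpha+\frac\gamma2\Big),\qquad\zeta=\frac{(1-\beta)\gamma}{2R}\ge\beta.$$
With probability $\beta$, a leaf of the gadget moves to a single request $(1,x_2)$. Otherwise it moves to the flattened level-$k$ model, with a fresh bit of mean $(N+R)/(2R)$. Shorter branches are padded with empty requests. On $(x_1,x_1+W]$, the leaf's profile is
$$\alpha'+\zeta N+\beta\,\mathbf 1\{x\le x_2\}.$$

*Slots.* Give the middle node of a slot of size $d$ the request $(\alpha',wd)$. All other gadget nodes have empty requests.

For a gadget node $v$, let $D_v$ and $\Sigma_v$ be the parts of $D$ and $\Sigma$ coming from middle nodes at or after $v$. We claim that
$$m_v(x)=\alpha'+\zeta N_v+\beta\,P(x\le x_2+w\Sigma_v\mid v)\quad\text{for }x_1+wD_v<x\le x_1+W.\tag{C.4}$$
This holds at the leaves. Averaging preserves it, because $N$ is a martingale. At a middle node, there are two cases.

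- If $N\ge0$, then $q(x)\ge\alpha'$, and (C.1) gives $m(x)=q(x)$.
- If $N\le-1$, then $q(x-wd)\le\alpha'-\zeta+\beta\le\alpha'$, and (C.1) gives $m(x)=q(x-wd)$.

This proves (C.4).

*The new jump.* Let $x_b=x_2+w(Q_r-2+b)$. Both $x_b$ and $x_b+1$ lie in the range of (C.4) at the root. By Lemma 3,
$$m_b(x_b)\ge\alpha'+3\beta/4,\qquad m_b(x_b+1)\le\alpha'+\beta/4.$$
Profiles are nonincreasing, so this is a $(\gamma/(8R),w)$-jump.

*Leakage.* The bit of a lower model is needed only when its responder is exposed. At that moment, inspect its parent leaf and draw the bit. Equation (C.2) and Lemma 4 give the stated leakage. ∎

### C.5 Completing the Proof

Choose
$$r=\Big\lfloor\frac{\log T}{4\log\log T}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log(1/(3\epsilon))}{2\log\log T}\Big\rfloor,\qquad w=1.$$
For large $T$, we have $1\le k\le\log T$, $8R\le\log^2T$ and $n=T^{1/4+o(1)}$. The depth is therefore at most $T$, and the jump has height at least $3\epsilon$. Each level multiplies the width by $2D=T^{O(1)}$, so all quantities have $O(\log^2T)$ bits.

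We now turn the pair into an ordinary, fully observed Markov process. Attach a fresh uniform tag from $\{1,\dots,B\}$ to every state. Then rename all pairs of a state and a tag by a uniformly random bijection. For each fixed bijection, this is a batch-selling problem with the same marginal values.

An algorithm that draws at most $\Lambda$ samples encounters a repeated tag with probability at most $(\Lambda+1)^2/B$. Otherwise the names it sees are uniformly random distinct labels, which it could have generated itself. It can therefore be simulated in the hidden model, with an error that vanishes as $B\to\infty$.

An $\epsilon$-accurate estimate of $m_b(x_0+1)$ determines $b$. Until exposure, the answers have the same law for both values of $b$. Success probability $2/3$ thus requires exposure probability at least $1/3$. By Lemma 5,
$$\Lambda\ge\tfrac13\big(13(11/12)^r\big)^{-k}=\exp(\Omega(rk)),$$
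which is the claimed bound. ∎
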